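\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Optimal complexity of a derivative-free LM algorithm]
{On the optimal complexity of a derivative-free Levenberg-Marquardt
algorithm via row-wise spherical smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a derivative-free Levenberg-Marquardt algorithm for least squares
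problems with $m$ residuals and $n$ unknowns, in which orthogonal spherical
smoothing is applied to one random residual at a time. An iteration uses
$O(mn)$ values of single residuals. For small $\epsilon$, an
$\epsilon$-stationary point is reached with high probability in
$O(\min\{\kappa,\sqrt{n/m}\,L\}\,\epsilon^{-2})$ iterations, where $L$ and
$\kappa$ are the Lipschitz constants of the Jacobian and of its rows. For
large $n$, we prove that the total number of values is optimal among all
randomized algorithms. For deterministic algorithms, and for algorithms that
evaluate all residuals together, the minimum must be replaced by $L$, which
can be $\sqrt m$ times larger.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a model to many observations leads to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\frac12\sum_{i=1}^m r_i(x)^2=\frac12\|r(x)\|^2 .
\end{equation}
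We study the case in which the Jacobian $J$ of $r:\R^n\to\R^m$ exists but
cannot be computed. The aim is an \emph{$\epsilon$-stationary} point, that
is, a point with $\|\nabla f(x)\|\le\epsilon$. Cost is measured in
\emph{residual values}: one number $r_i(x)$ costs $1$, and the vector $r(x)$
costs $m$. We write $L$, $\kappa$ and $M$ for Lipschitz constants of $J$, of
the gradients $\nabla r_i$ and of $r$. We fix $R\ge\|r(x_0)\|$ and
$\Delta\ge f(x_0)-\inf f$, where $x_0$ is the starting point.

Derivative-free Levenberg-Marquardt (LM) and Gauss-Newton methods have been
built on finite differences \cite{BD}, on interpolation \cite{ZCS,CR19} and
on random subspaces \cite{CR23}. Chen and Fan \cite{CF} estimated $J$ by
spherical smoothing \cite{Flax} along $b$ random orthonormal directions. Their
main theorem gives $O(\epsilon^{-2})$ iterations with probability
$1-\exp(-c\epsilon^{-2})$. It requires $b>18n/19$ and a uniform bound on the
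Jacobian models. Its constant contains the factor $mn^2\kappa^2$, and an
iteration uses about $mn$ residual values.

Better bounds are known. Methods for general smooth functions need
$O(n\epsilon^{-2})$ evaluations of $f$ \cite{NS,CS}. Their constants involve
the Lipschitz constant of $\nabla f$, here of order $M^2+LR$. With exact
Jacobians, an LM method needs $O(LR\Delta\epsilon^{-2})$ iterations for small
$\epsilon$ \cite{MOT}, which corresponds to $O(mnLR\Delta\epsilon^{-2})$
residual values. Xia and Yuan \cite{XY} recently proved that the order
$n\epsilon^{-2}$ is optimal for general smooth functions when $n$ is at least
of order $\epsilon^{-2}\log(1/\epsilon)$.

When the residuals come from separate experiments or simulations, they need
not be evaluated together. Menickelly and Wild \cite{MW} exploited this in a
model-based method. For general finite sums, the recursive gradient estimator
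of \cite{SARAH,SPIDER} yields methods that use
$O(mn+n\sqrt m\,\ell\Delta\epsilon^{-2})$ component values \cite{SPIDER,Ji}.
For \eqref{prob}, $\ell$ is a known mean-square Lipschitz constant of the
gradients of $\frac m2r_i^2$. It can be as large as $\sqrt m(M^2+\kappa R)$,
and it does not vanish even for affine residuals. The same estimator is used
in the stochastic Gauss-Newton methods of \cite{TPN}.

In this paper, we find the optimal dependence on $m$, $n$ and the Lipschitz
constants. It is governed by
\begin{equation}\label{kbar}
\bar\kappa=\min\bigl\{\kappa,\ \sqrt{n/m}\,L\bigr\}.
\end{equation}
We give an LM algorithm whose iterations use at most $6mn$ residual values,
the same order as in \cite{CF}. Up to an additive logarithm, it needs
\begin{equation}\label{rate}
O\bigl(\bar\kappa R\Delta\,\epsilon^{-2}
+\sqrt{ML}\,\Delta\,\epsilon^{-3/2}\bigr)
\end{equation}
iterations, and the probability of needing more decays exponentially
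(Theorem~\ref{main}). Every $1\le b\le n$ is allowed, no bound on the
Jacobian models is assumed, and no Lipschitz constant has to be known. We then
prove that the resulting number of residual values cannot be improved for
small $\epsilon$, provided $n$ is at least of order $\log^2(m/\epsilon)$
(Theorem~\ref{opt}). The leading terms compare as follows.

\begin{center}\small
\begin{tabular}{ll}
\hline
Algorithms & Residual values\\
\hline
Chen and Fan \cite{CF} (other constants omitted)
 & $O(m^2n^3\kappa^2\epsilon^{-2})$\\
Finite-sum methods \cite{SPIDER,Ji}
 & $O(mn(M^2+\kappa R)\Delta\epsilon^{-2})$\\
Best deterministic or whole-vector (Theorem~\ref{opt})
 & $\Theta(mnLR\Delta\epsilon^{-2})$\\
Best randomized (Theorems~\ref{main} and \ref{opt})
 & $\Theta(mn\bar\kappa R\Delta\epsilon^{-2})$\\
\hline
\end{tabular}
\end{center}
\smallskip

The ratio $L/\bar\kappa$ is at least $\sqrt{m/n}$ and can equal $\sqrt m$. So
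for overdetermined problems the cost falls below that of $n\epsilon^{-2}$
evaluations of $r$. This gain requires access to single residuals. If only
whole vectors are available, a special case of the algorithm attains the
third line of the table, which still improves on \cite{CF}.

Section~\ref{sec2} treats the row-wise estimates. Section~\ref{sec3} states
the algorithm and shows that its gradient models are accurate with high
probability. The upper bound is proved in Section~\ref{sec4} and the lower
bounds in Section~\ref{sec5}. The paper is theoretical, and numerical
constants are not optimized.

\section{Updating gradients via row-wise spherical smoothing}\label{sec2}

In this section, we estimate the change of $J(x)^Tw$ between two nearby
points from a single residual, and we bound the variance of the estimate.
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$
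is the Frobenius norm.

\begin{assumption}\label{ass}
The map $r$ is continuously differentiable, and there are $L,\kappa,M>0$ such
that, for all $x,y\in\R^n$ and all $i$,
\begin{gather*}
\|J(x)-J(y)\|\le L\|x-y\|,\qquad
\|\nabla r_i(x)-\nabla r_i(y)\|\le\kappa\|x-y\|,\\
\|r(x)-r(y)\|\le M\|x-y\|.
\end{gather*}
\end{assumption}

These are the constants $\kappa_{lj}$, $\kappa_{\max}$ and $\kappa_{lr}$ of
\cite{CF}. The first inequality implies the second with $\kappa=L$, and the
second implies the first with $L=\sqrt m\kappa$. We therefore always take
$\kappa\le L\le\sqrt m\kappa$. Since $\|A\|_F\le\sqrt n\|A\|$ for
$A\in\R^{m\times n}$,
\begin{equation}\label{frob}
\|J(x)-J(y)\|_F\le\sqrt m\,\bar\kappa\|x-y\|,\qquad
L\le\sqrt m\,\bar\kappa .
\end{equation}

Let $St(n,b)=\{U\in\R^{n\times b}:U^TU=I\}$. For
$U=[u_1,\dots,u_b]\in St(n,b)$ and $\gamma>0$, the orthogonal spherical
smoothing estimate used in \cite{CF} is
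\begin{equation}\label{est}
\tilde J(x;U)=\frac nb\sum_{j=1}^b\frac{r(x+\gamma u_j)-r(x)}{\gamma}\,u_j^T .
\end{equation}
Its $i$-th row, written $\nabla\tilde r_i(x;U)^T$, requires $b+1$ values of
$r_i$. Let $J_s(x)$ be the average of $J$ over the ball with center $x$ and
radius $\gamma$. If $U$ is uniform on $St(n,b)$, then each $u_j$ is uniform on
the sphere. The divergence theorem (see \cite{Flax}) and
Assumption~\ref{ass} give
\begin{equation}\label{mean}
\E\,\tilde J(x;U)=J_s(x),\qquad \|J_s(x)-J(x)\|\le L\gamma .
\end{equation}

\begin{lemma}\label{lemJ}
Let Assumption~\ref{ass} hold, and let $\gamma=\eta/\sqrt n$ with $\eta>0$.
Then $\|\tilde J(x;I_n)-J(x)\|\le L\eta/2$. If $\|x'-x\|\le\eta$ and $U$ is
uniform on $St(n,b)$, then
\[
\E\|\tilde J(x';U)-\tilde J(x;U)\|_F^2\le\frac{4mn}{b}\,\bar\kappa^2\eta^2 .
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, $\tilde J(x;U)=\frac nb(J(x)U+Y(x))U^T$, where each of
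the $b$ columns of $Y(x)$ has norm at most $L\gamma/2$. For $b=n$ this gives
the first claim. Since $\E\,UU^T=\frac bnI$, we have
$\E\|AU\|_F^2=\frac bn\|A\|_F^2$ for every fixed $A$. By Minkowski's
inequality and \eqref{frob},
\[
\bigl(\E\|\tilde J(x';U)-\tilde J(x;U)\|_F^2\bigr)^{1/2}
\le\sqrt{\frac nb}\,\sqrt m\,\bar\kappa\eta+\frac nb\sqrt b\,L\gamma
\le2\sqrt{\frac{mn}b}\,\bar\kappa\eta .\qedhere
\]
\end{proof}

We select the row by length-squared sampling (cf.\ \cite{FKV}). Given
$0\ne w\in\R^m$, draw an index $i$ with probability $w_i^2/\|w\|^2$ and,
independently, a uniform $U\in St(n,b)$. Set
\begin{equation}\label{zeta}
\zeta(x,x';w)=\frac{\|w\|^2}{w_i}
\bigl(\nabla\tilde r_i(x';U)-\nabla\tilde r_i(x;U)\bigr).
\end{equation}

\begin{lemma}\label{lemz}
Let Assumption~\ref{ass} hold, $\gamma=\eta/\sqrt n$ and $\|x'-x\|\le\eta$.
Then
\[
\E\,\zeta(x,x';w)=(J_s(x')-J_s(x))^Tw,\qquad
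\E\|\zeta(x,x';w)\|^2\le\frac{4mn}b\,\bar\kappa^2\|w\|^2\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $A=\tilde J(x';U)-\tilde J(x;U)$. Averaging over $i$ gives
$\E[\zeta\mid U]=A^Tw$ and $\E[\|\zeta\|^2\mid U]\le\|w\|^2\|A\|_F^2$. Now use
\eqref{mean} and Lemma~\ref{lemJ}.
\end{proof}

\section{Row-wise LM algorithm and probabilistic gradient models}\label{sec3}

In this section, we describe the algorithm and then study the accuracy of its
gradient models.

Let $y$ be the current base point, $w=r(y)$ and $B\approx J(y)$. For $z$ near
$y$,
\begin{equation}\label{split}
\nabla f(z)=J(z)^Tw+J(z)^T(r(z)-w).
\end{equation}
The second term is close to $B^TB(z-y)$, so it needs no new evaluations. The
first term varies at a rate that does not involve $M$. We track it by adding
up increments \eqref{zeta}, as in \cite{SARAH,SPIDER}. One iteration takes up
to $S$ short LM steps with the same $B$, damped by the trust-region rule of
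Mor\'e \cite{More}, and then tests the decrease of $f$ once.

\begin{algorithm}[ht]
\caption{Derivative-free LM algorithm via row-wise spherical smoothing}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\epsilon>0$, $\delta_0>0$, integers $1\le b\le n$ and
$S\ge1$. Set $y_0=x_0$ and $k=0$.
\STATE Set $w=r(y_k)$, and stop if $w=0$. Set $\eta=\delta_k/S$,
$\gamma=\eta/\sqrt n$, $B=\tilde J(y_k;I_n)$, $z_0=y_k$, $g_0=B^Tw$ and $t=0$.
\STATE Set $h_t=g_t+B^TB(z_t-y_k)$. Find the least
$\lambda_t\ge\epsilon/(2\eta)$ for which the solution of
\begin{equation}\label{LM}
(B^TB+\lambda_tI)d_t=-h_t
\end{equation}
satisfies $\|d_t\|\le\eta$. Set $z_{t+1}=z_t+d_t$.
\STATE If $\|d_t\|=\eta$ and $t<S-1$, set $g_{t+1}=g_t+\zeta(z_t,z_{t+1};w)$
with a fresh pair $(i,U)$, increase $t$ by one and return to step 2.
\STATE Set $x_{k+1}=z_{t+1}$, evaluate $r(x_{k+1})$, and set
\[
(y_{k+1},\delta_{k+1})=
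\begin{cases}
(x_{k+1},\,2\delta_k),&\text{if } f(y_k)-f(x_{k+1})\ge\epsilon\delta_k/4,\\
(y_k,\,\delta_k/2),&\text{otherwise}.
\end{cases}
\]
\STATE Increase $k$ by one and return to step 1.
\end{algorithmic}
\end{algorithm}

Iteration $k$ is \emph{successful} in the first case of step 4. The iterates
are the points $x_k$, and the base point $y_k$ is the last accepted iterate.
As $f(y_k)$ is nonincreasing, we always have $\|w\|\le R$. We consider two
versions, and attach a constant $\hat\kappa$ to each.
\begin{itemize}
\item The \emph{sampled version} has $S=\lceil mn/b\rceil$ and
$\hat\kappa=\bar\kappa$.
\item The \emph{plain version} has $S=1$ and $\hat\kappa=L$. It is
deterministic and evaluates only whole vectors.
\end{itemize}
In both versions an iteration uses at most $mn+2(b+1)(S-1)+m\le6mn$ residual
values, and \eqref{frob} gives
\begin{equation}\label{Leta}
L\eta=L\delta_k/S\le\hat\kappa\delta_k .
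\end{equation}

\begin{definition}
Iteration $k$ is \emph{accurate} if every $g_t$ computed in it satisfies
\[
\|g_t-J(z_t)^Tw\|\le35\,\hat\kappa R\,\delta_k .
\]
Iterations that are not carried out because $w=0$ also count as accurate.
\end{definition}

\begin{theorem}\label{acc}
Let Assumption~\ref{ass} hold. In the sampled version, conditionally on all
earlier iterations, iteration $k$ is accurate with probability at least
$1-2^{-8}$. In the plain version every iteration is accurate.
\end{theorem}

\begin{proof}
Put $X_t=g_t-g_0-(J_s(z_t)-J_s(y_k))^Tw$. By \eqref{mean}, Lemma~\ref{lemJ}
and \eqref{Leta},
\[
\|g_t-J(z_t)^Tw\|\le\|X_t\|+R\Bigl(\frac{L\eta}2+2L\gamma\Bigr)
\le\|X_t\|+\frac52\hat\kappa R\delta_k .
\]
Since $X_0=0$, this settles the plain version. In the sampled version, keep
$X_t$ constant after the last update. By Lemma~\ref{lemz}, $X_t$ is a
martingale with at most $S-1$ nonzero increments, each of second moment at
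most $4S\bar\kappa^2R^2\eta^2$. Hence
$\E\|X_{S-1}\|^2\le4\bar\kappa^2R^2\delta_k^2$. Doob's maximal inequality
gives
\[
\P\Bigl(\max_t\|X_t\|>32\,\bar\kappa R\delta_k\Bigr)\le\frac4{32^2}=2^{-8}.
\qedhere
\]
\end{proof}

\section{Worst-case complexity}\label{sec4}

In this section, we bound
$K_\epsilon=\min\{k:\|\nabla f(x_k)\|\le\epsilon\}$ with high probability. We
first show that an accurate iteration makes progress once $\delta_k$ is at
most
\begin{equation}\label{dbar}
\bar\delta=\min\Bigl\{\frac{\epsilon}{288\,\hat\kappa R},\
\sqrt{\frac{\epsilon}{24ML}}\Bigr\}.
\end{equation}
We assume $\epsilon\le M^3/L$. The algorithm does not use $M$, so a larger
$\epsilon$ is covered by replacing $M$ with $(L\epsilon)^{1/3}$.

\begin{lemma}\label{step}
Let Assumption~\ref{ass} hold and $0<\epsilon\le M^3/L$. If iteration $k$ is
accurate and $\delta_k\le\bar\delta$, then it is successful or
$\|\nabla f(x_{k+1})\|\le\epsilon$.
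\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $y=y_k$. Let $z=z_t+\tau d_t$ with
$\tau\in[0,1]$, so that $\|z-y\|\le S\eta=\delta$. We have
$L\delta\le\sqrt{L\epsilon/M}\le M$. By Lemma~\ref{lemJ},
\[
\|B\|\le\tfrac32M,\qquad\|J(z)-B\|\le\tfrac32L\delta,\qquad
\|r(z)-w-B(z-y)\|\le L\delta^2 .
\]
Since $\|r(z)-w\|\le M\delta$, it follows that
\begin{align*}
&\|J(z)^T(r(z)-w)-B^TB(z-y)\|\\
&\qquad\le\|J(z)-B\|\,\|r(z)-w\|+\|B\|\,\|r(z)-w-B(z-y)\|
\le3ML\delta^2\le\frac\epsilon8 .
\end{align*}
By accuracy and \eqref{Leta},
\[
\|J(z)^Tw-g_t\|\le LR\eta+35\hat\kappa R\delta
\le36\hat\kappa R\delta\le\frac\epsilon8 .
\]
Adding these two bounds and using \eqref{split}, we obtain
\begin{equation}\label{key}
\|\nabla f(z_t+\tau d_t)-h_t-\tau B^TBd_t\|\le\epsilon/4,
\qquad0\le\tau\le1 .
\end{equation}

Suppose that $\|d_t\|<\eta$ for some $t$. Then $x_{k+1}=z_{t+1}$, and the
minimality of $\lambda_t$ gives $\lambda_t=\epsilon/(2\eta)$. By \eqref{LM}
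and \eqref{key} with $\tau=1$,
\[
\|\nabla f(x_{k+1})\|\le\lambda_t\|d_t\|+\epsilon/4<\epsilon .
\]
Otherwise $S$ steps of length $\eta$ are taken. For each of them, \eqref{key}
and \eqref{LM} give
\[
f(z_{t+1})-f(z_t)\le h_t^Td_t+\frac12\|Bd_t\|^2+\frac{\epsilon\eta}4
\le-\lambda_t\eta^2+\frac{\epsilon\eta}4\le-\frac{\epsilon\eta}4 .
\]
Summing over $t$ yields $f(y)-f(x_{k+1})\ge\epsilon\delta/4$.
\end{proof}

The next lemma is a counting argument of the kind used in \cite{GRVZ,CF}.

\begin{lemma}\label{count}
Let Assumption~\ref{ass} hold and $0<\epsilon\le M^3/L$. Let $Z_k$ be the
number of inaccurate iterations among $0,\dots,k-1$. If $K_\epsilon>k$, then
\[
k\le2Z_k+\frac{16\Delta}{\epsilon\bar\delta}
+\Bigl|\log_2\frac{\delta_0}{\bar\delta}\Bigr|+1 .
\]
\end{lemma}

\begin{proof}
Let $\delta_*\in(\bar\delta/2,\bar\delta]$ be of the form $2^j\delta_0$ with
$j\in\mathbb Z$, and put $V_l=|\log_2(\delta_l/\delta_*)|$. Then
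$V_{l+1}=V_l\pm1$, and the plus sign occurs in two cases only.

In the first case, iteration $l$ is successful and $\delta_l\ge\delta_*$.
Then $f(y_l)-f(y_{l+1})\ge\epsilon\bar\delta/8$, so this happens at most
$8\Delta/(\epsilon\bar\delta)$ times. In the second case, iteration $l$ is
unsuccessful and $\delta_l\le\delta_*$. For $l<k$ such an iteration is
inaccurate, by Lemma~\ref{step}. Therefore
\[
0\le V_k\le V_0-k+2\Bigl(\frac{8\Delta}{\epsilon\bar\delta}+Z_k\Bigr).
\]
It remains to note that $V_0\le|\log_2(\delta_0/\bar\delta)|+1$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, $0<\epsilon\le M^3/L$, $\delta_0>0$ and
$1\le b\le n$. Put
\[
k_\epsilon=9216\,\frac{\hat\kappa R\Delta}{\epsilon^2}
+157\,\frac{\sqrt{ML}\,\Delta}{\epsilon^{3/2}}
+2\Bigl|\log_2\frac{\delta_0}{\bar\delta}\Bigr|+2 .
\]
The sampled version of Algorithm~\ref{alg}, for which
$\hat\kappa=\min\{\kappa,\sqrt{n/m}\,L\}$, satisfies
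\[
\P(K_\epsilon\le k)\ge1-2^{-k}\qquad\text{for every integer }k\ge k_\epsilon .
\]
The plain version, for which $\hat\kappa=L$, satisfies
$K_\epsilon\le\lceil k_\epsilon\rceil$. In both versions, $k$ iterations use
at most $m+6mnk$ residual values.
\end{theorem}

\begin{proof}
Let $k\ge k_\epsilon$. By \eqref{dbar}, the last three terms in the bound of
Lemma~\ref{count} add up to at most $k/2$. So $K_\epsilon>k$ implies
$Z_k\ge k/4$. This is impossible in the plain version. In the sampled
version, Theorem~\ref{acc} shows that $\lceil k/4\rceil$ prescribed iterations
are all inaccurate with probability at most $2^{-2k}$. There are at most $2^k$
ways to prescribe them.
\end{proof}

\begin{remark}
For $\epsilon\le\hat\kappa^2R^2/(ML)$, the first term of $k_\epsilon$
dominates the second, and it does not involve $M$. If instead
$m\ge nLR^2/(M\epsilon)$, then $\bar\kappa R\le\sqrt{ML\epsilon}$. For such
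strongly overdetermined problems the sampled version needs only
$O(\epsilon^{-3/2})$ iterations, although $r$ need not be twice
differentiable.
\end{remark}

\section{Lower complexity bounds}\label{sec5}

In this section, we show that both versions of Algorithm~\ref{alg} are
optimal. Fix $\kappa\le L\le\sqrt m\kappa$, $M$, $R$ and $\Delta\le R^2/2$.
Let $\mathcal P$ be the class of maps $r:\R^n\to\R^m$ that satisfy
Assumption~\ref{ass}, $\|r(0)\|\le R$ and $f(0)-\inf f\le\Delta$.

An algorithm may know these constants. It adaptively queries pairs $(i,x)$,
with $x$ anywhere in $\R^n$, and receives $r_i(x)$ exactly. It
\emph{succeeds} when it queries an $\epsilon$-stationary point; an output
counts as one more query. Let $N_{\rm ran}$ be the least number of residual
values with which some randomized algorithm succeeds with probability at least
$1/2$ on every $r\in\mathcal P$. Define $N_{\rm det}$ likewise for
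deterministic algorithms, and $N_{\rm vec}$ for randomized algorithms that
evaluate only whole vectors.

Our hard problem reveals hidden directions one after another, as in
\cite{CDHS}. As in \cite{XY}, some variables enforce this order, while the
others hold a direction that is costly to learn. Spreading such a direction
thinly over all components is an idea from first-order lower bounds for finite
sums \cite{PTJ}. We arrange the stages in a binary tree, so that $2^H$ stages
need only $H+1$ blocks of variables. Other recursive constructions appear in
\cite{XY,OPW}.

We use two standard facts.
\begin{itemize}
\item[(F1)] If $v$ is uniform on the unit sphere of $\R^q$, $\|z\|\le1$ and
$0<\tau<1$, then $\P(v^Tz>\tau)\le e^{-q\tau^2/2}$ \cite[Lemma 2.2]{Ball}.
\item[(F2)] Let $A$ be a $p\times q$ matrix of independent standard normal
entries, $p\ge q$. With probability at least $1-2e^{-\tau^2/2}$, all its
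singular values lie within $\sqrt q+\tau$ of $\sqrt p$
\cite[Corollary 5.35]{Ver}.
\end{itemize}

\subsection{The hard problem}
Let $1\le H\le n/2$, $n_1=\lfloor n/(2H)\rfloor$ and $n_0=n-Hn_1\ge n/2$.
Write $x=(x^{(0)},\dots,x^{(H)})$ with $x^{(0)}\in\R^{n_0}$ and
$x^{(j)}\in\R^{n_1}$ for $j\ge1$. Put
\[
\jb u=\sqrt{1+\|u\|^2},\qquad\pi(u)=\nabla\jb u=\frac u{\jb u},\qquad
\omega=\frac1{\sqrt m}(1,\dots,1)^T\in\R^m .
\]

Number the nodes of the complete binary tree of height $H$ from left to right
by $1,\dots,2^{H+1}-1$. The nodes of height $j$ are the odd multiples of
$2^j$. The leaves are the odd numbers, the root is $2^H$, and an inner node
$\nu$ of height $j$ has children $\nu^\pm=\nu\pm2^{j-1}$. The path from the
root to a leaf $l$ makes its last left turn at $l+1$, unless $l$ is the last
leaf. It makes its last right turn at $l-1$, unless $l=1$.

The \emph{data} consist of a unit vector $v_\nu\in\R^{n_1}$ for each inner
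node $\nu$ and a matrix $\Gamma_l\in\R^{m\times n_0}$ for each leaf $l$. Put
$v_l=\Gamma_l^T\omega$. For $\alpha\ge1$ and $\beta\ge m^{-1/2}$, we call the
data \emph{$(\alpha,\beta)$-admissible} if, for every leaf $l$,
\[
\|\Gamma_l\|\le\alpha,\qquad
\text{the rows of $\Gamma_l$ have norm at most $\beta$},\qquad
\tfrac12\le\|v_l\|\le2 .
\]
For a leaf $l$ and an inner node $\nu$ of height $j$, let
\[
s_l=v_l^T\pi(x^{(0)}),\qquad s_\nu=2v_\nu^Tx^{(j)}-\jb{x^{(j)}},
\]
and put $s_{2^{H+1}}=-3$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on
$(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let
\[
\Lambda_j=2(3/2)^j,\qquad
\psi_j(t)=2\int_0^t\sigma(\tau)\bigl(1-\sigma(\tau-\Lambda_j)\bigr)\,d\tau,
\qquad\theta_\nu=\sigma(s_\nu/\Lambda_j).
\]
Then $\psi_j$ is nondecreasing, vanishes on $(-\infty,0]$, has slope $2$ on
$[1,\Lambda_j]$ and is at most $2\Lambda_j+2$. Its first two derivatives are
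bounded uniformly in $j$. Let $E_0=15$ and $E_j=2E_{j-1}+2\Lambda_j+2$, so
that $E_j\le29\cdot2^j$. Define
\begin{align*}
G_l&=2+s_l+\sigma(20s_l)\,\psi_2(s_{l+1}+3),\\
G_\nu&=\psi_j(s_\nu)+(1-\theta_\nu)G_{\nu^-}+\theta_\nu(G_{\nu^+}+E_{j-1}),\\
P_l&=\Gamma_l\pi(x^{(0)}),\qquad
P_\nu=(1-\theta_\nu)P_{\nu^-}+\theta_\nu P_{\nu^+}.
\end{align*}
For admissible data, induction gives $0\le G_\nu\le E_j$ at height $j$. With
$G$ and $P$ denoting the functions at the root, set
\[
F=\sum_{j=0}^H\bigl(\jb{x^{(j)}}-1\bigr)+2-G,\qquad
\Psi=(I-\omega\omega^T)P,\qquad\Phi=F\omega-\Psi .
\]
Note that $\Phi(0)=0$ and $F\ge-29\cdot2^H$.

\begin{lemma}\label{smooth}
There is an absolute constant $C_1$ such that, for $(\alpha,\beta)$-admissible
data,
\[
\|\nabla F\|\le C_12^{H/2},\qquad\|\Psi\|\le\alpha,\qquad
\|D\Psi\|\le C_1\alpha .
\]
Moreover, the Jacobian $D\Phi$ is $C_1\alpha$-Lipschitz, and each
$\nabla\Phi_i$ is $C_1\beta$-Lipschitz.
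\end{lemma}

\begin{proof}
Let dots denote derivatives along a fixed unit vector
$\xi=(\xi^{(0)},\dots,\xi^{(H)})$, and let $C$ denote absolute constants. At
an inner node of height $j$,
\[
|\dot s_\nu|\le3\|\xi^{(j)}\|,\qquad
|\ddot s_\nu|\le\|\xi^{(j)}\|^2/\jb{x^{(j)}}.
\]
Where $\sigma'(s_\nu/\Lambda_j)\ne0$, we have
$\jb{x^{(j)}}\ge s_\nu\ge\Lambda_j/2$. Hence $|\dot\theta_\nu|\le C/\Lambda_j$
and $|\ddot\theta_\nu|\le C/\Lambda_j^2$.

Let $a_j$ and $b_j$ be the suprema of $|\dot G_\nu|$ and $|\ddot G_\nu|$ over
all $x$ and all nodes of height $j$. The first two derivatives of $\pi$ are
bounded by absolute constants, so $a_0,b_0\le C$. Differentiating the
recursion gives
\[
a_j\le a_{j-1}+C+\frac{CE_{j-1}}{\Lambda_j},\qquad
b_j\le b_{j-1}+C\|\xi^{(j)}\|^2+\frac{Ca_{j-1}}{\Lambda_j}
+\frac{CE_{j-1}}{\Lambda_j^2}.
\]
Thus $a_j\le C(4/3)^j$ and $b_j\le b_{j-1}+C\|\xi^{(j)}\|^2+C(8/9)^j$, so that
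$b_H\le C$. This proves $\|\nabla F\|\le C2^{H/2}$ and $\|\nabla^2F\|\le C$.

Now let $q\in\R^m$ and $\mu=\max_l\|\Gamma_l^Tq\|$. Then
$|q^TP_\nu|\le\mu$ at every node. The same differentiation shows that the
bounds on the first and second derivatives of $q^TP_\nu$ start at $C\mu$ and
grow by at most $C\mu/\Lambda_j$ at height $j$. So the gradient and the
Hessian of $q^TP$ have norm at most $C\mu$. Take
$q=(I-\omega\omega^T)\bar q$, for which $q^TP=\bar q^T\Psi$. If $\bar q$ is a
unit vector, then $\mu\le\alpha$. If $\bar q$ is a coordinate vector, then
$\mu\le\beta+2m^{-1/2}\le3\beta$. The remaining claims follow, because
$\alpha\ge1$ and $\omega_i\le\beta$.
\end{proof}

\begin{lemma}\label{gate}
Suppose that $\|\pi(u)-A\nabla s(u)\|\le1/100$.
\begin{itemize}
\item[(i)] If $s(u)=2v^Tu-\jb u$ with $\|v\|=1$, and $A\ge0$, then $A<2$ and
$s(u)>-2$.
\item[(ii)] If $s(u)=v^T\pi(u)$ with $\frac12\le\|v\|\le2$, and $A\ge1$, then
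$s(u)>1/20$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=\pi(u)$, so that $\|z\|<1$ and $\jb u=(1-\|z\|^2)^{-1/2}$.

(i) The vector in the hypothesis is $(1+A)z-2Av$. Its norm is at least $A-1$,
so $A<2$. Also $\|z-\tau v\|\le0.01$ for $\tau=2A/(1+A)\ge0$. We have
$s(u)=\jb u(2v^Tz-1)$, which is nonnegative if $v^Tz\ge1/2$. Otherwise
$\tau\le0.51$, so $\|z\|\le0.52$ and $\jb u\le1.2$. Since $v^Tz\ge-0.01$, we
get $s(u)>-2$.

(ii) The vector is $z-\tau(I-zz^T)v$ with $\tau=A\sqrt{1-\|z\|^2}$. Taking its
inner product with $v$ gives $s-\tau(\|v\|^2-s^2)\ge-0.02$, where $s=s(u)$. As
$|s|\le\|v\|$, this implies $s\ge-0.02$. If $s\le0.05$, it also implies
$\tau\le0.07/0.2475<0.29$. Then $\|z\|\le0.01+2\tau<0.6$, and so
$\tau\ge0.8A\ge0.8$, a contradiction.
\end{proof}

\begin{lemma}\label{far}
For admissible data, $\|\nabla F(x)\|\le1/100$ implies $s_{2^{H+1}-2}(x)>0$.
\end{lemma}

\begin{proof}
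Regard each $G_\nu$ as a function of the variables $s_1,s_2,\dots$. Since
$G_{\nu^+}+E_{j-1}-G_{\nu^-}\ge0$, induction shows that all its partial
derivatives are nonnegative. Moreover,
$\partial G_\nu/\partial s_\nu\ge\psi_j'(s_\nu)$ at an inner node of height
$j$, and $\partial G_l/\partial s_l\ge1$ at a leaf.

We construct a path $\nu_H,\dots,\nu_0$ from the root to a leaf such that, for
each $j\ge1$, one of the following holds at $x$:
\begin{itemize}
\item $-2<s_{\nu_j}<1$ and the path turns left at $\nu_j$;
\item $s_{\nu_j}>\Lambda_j$ and the path turns right at $\nu_j$.
\end{itemize}
Suppose that the path has reached $\nu_j$. For $i>j$, the function
$\theta_{\nu_i}$ is locally $0$ at a left turn and locally $1$ at a right
turn. So, locally,
\[
G=G_{\nu_j}+\sum_{i>j}\psi_i(s_{\nu_i})+\text{constant}.
\]
The function $G_{\nu_j}$ involves only the variables of the subtree of $\nu_j$
and of at most one proper ancestor. Hence $x^{(j)}$ enters only through
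$s_{\nu_j}$, and
\[
\nabla_{x^{(j)}}F=\pi(x^{(j)})-A_j\nabla s_{\nu_j},\qquad
A_j=\partial G_{\nu_j}/\partial s_{\nu_j}.
\]
For $j\ge1$, Lemma~\ref{gate}(i) gives $s_{\nu_j}>-2$ and $A_j<2$. The latter
excludes $s_{\nu_j}\in[1,\Lambda_j]$, so the path can be continued. At the
leaf $l=\nu_0$, Lemma~\ref{gate}(ii) gives $s_l>1/20$.

Suppose that the path has a left turn. The last one is at $\nu_j=l+1$ for some
$j$, and $-2<s_{l+1}<1$. Locally,
$G_{\nu_j}=G_l+\sum_{i=1}^j\psi_i(s_{\nu_i})+\text{constant}$. Since
$\Lambda_2>4$, we obtain
\[
A_j\ge\sigma(20s_l)\,\psi_2'(s_{l+1}+3)=2,
\]
a contradiction. So the path always turns right, and $\nu_1=2^{H+1}-2$.
\end{proof}

For a leaf $l$, let $\Phi^l$ be the map obtained from $\Phi$ by replacing
$s_\nu$ with $-3$ for all inner nodes $\nu>l$.

\begin{lemma}\label{trunc}
We have $\Phi^l(x)=\Xi_l(x)-p_l(x)\Gamma_l\pi(x^{(0)})$, where the map $\Xi_l$
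and the scalar function $p_l$ depend only on the data at nodes smaller than
$l$. Moreover, $\Phi(x)=\Phi^l(x)$ whenever
\begin{equation}\label{blind}
s_l(x)\le1/40\quad\text{and}\quad
s_\nu(x)\le0\ \text{ for all inner nodes }\nu>l .
\end{equation}
\end{lemma}

\begin{proof}
Expand the recursions. Each node then carries a weight, the product of the
factors $\theta_\nu$ or $1-\theta_\nu$ along the path to it. Both in $\Phi^l$
and under \eqref{blind}, we have $\theta_\nu=\psi_j(s_\nu)=0$ for all inner
nodes $\nu>l$. A leaf $l'>l$ then has weight zero, since the path to it turns
right at $l'-1>l$. In both cases $G_l=2+s_l$, and the leaves smaller than $l$
involve only nodes smaller than $l$. This proves the second claim. If $p_l$ is
the weight of $l$ in $\Phi^l$, then $\Gamma_l$ enters $\Phi^l$ only through
\[
-p_ls_l\omega-p_l(I-\omega\omega^T)\Gamma_l\pi(x^{(0)})
=-p_l\Gamma_l\pi(x^{(0)}).\qedhere
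\]
\end{proof}

\subsection{Counting the queries}
Under \eqref{blind}, a value of $\Phi_i$ reveals at most one linear
measurement of the $i$-th row of $\Gamma_l$. We show that of the order of $mn$
such measurements are needed to violate \eqref{blind}. The proof uses the
method of mixtures (cf.\ \cite{APS}).

\begin{lemma}\label{gauss}
Let $\Gamma\in\R^{m\times n_0}$ have independent $\mathcal N(0,1/n_0)$
entries, and let $v=\Gamma^T\omega$. A procedure observes at most
$Q\le10^{-5}mn_0$ adaptively chosen numbers of the form $(\Gamma z)_i$, and
then selects $\bar z$ with $\|\bar z\|\le1$. Then
\[
\P(v^T\bar z>1/40)\le2\exp(-10^{-5}n_0).
\]
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the orthogonal projector onto the span of the vectors $z$ used
with index $i$, and put $\Sigma=\frac1m\sum_i\Pi_i$. Then
$0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le Q/m$. By induction
on the number of observations, the rows of $\Gamma$ are conditionally
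independent and Gaussian, with covariances $(I-\Pi_i)/n_0$. So $v$ is
conditionally Gaussian, with some mean $\hat v$ and covariance
$(I-\Sigma)/n_0$. In particular,
\[
\P\bigl((v-\hat v)^T\bar z>1/80\bigr)\le\exp(-n_0/12800).
\]

For fixed $g\in\R^{n_0}$ we have $\E\exp(\sqrt{n_0}\,g^Tv)=\exp(\|g\|^2/2)$.
Conditioning on the observations turns this into
\[
\E\exp\bigl(\sqrt{n_0}\,g^T\hat v-\tfrac12g^T\Sigma g\bigr)=1 .
\]
Integrating over $g$ against the standard Gaussian measure, we find
\[
1=\E\Bigl[\det(I+\Sigma)^{-1/2}
\exp\Bigl(\frac{n_0}2\hat v^T(I+\Sigma)^{-1}\hat v\Bigr)\Bigr]
\ge e^{-Q/(2m)}\,\E\exp\Bigl(\frac{n_0}4\|\hat v\|^2\Bigr).
\]
By Markov's inequality, $\P(\|\hat v\|>1/80)\le\exp(Q/(2m)-n_0/25600)$. Both
probabilities are at most $\exp(-10^{-5}n_0)$.
\end{proof}

\begin{lemma}\label{hard}
There is an absolute constant $c_0>0$ with the following property. Let
$H\ge1$ and $m2^H\le e^{c_0\sqrt n}$. Consider an algorithm that queries at
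most $10^{-6}mn2^H$ values $\Phi_i(x)$.
\begin{itemize}
\item[(i)] If it is randomized, there are
$(4\max\{1,\sqrt{m/n}\},\,2)$-admissible data for which, with probability
greater than $1/2$, all query points satisfy $\|\nabla F\|>1/100$.
\item[(ii)] If it is deterministic, there are $(1,m^{-1/2})$-admissible data
for which all query points satisfy $\|\nabla F\|>1/100$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis gives $\sqrt n\ge(\ln2)/c_0$ and $H\le2c_0\sqrt n$. So for
small $c_0$ the dimension $n$ is large, and
$n_1\ge n/(4H)\ge\sqrt n/(8c_0)$. Put $Q=\lfloor10^{-5}mn_0\rfloor$ and
$N=(2^H-1)Q$. Then $10^{-6}mn2^H\le N\le ne^{c_0\sqrt n}$. If $c_0$ is small
enough,
\begin{align}
&N2^He^{-n_1/8}+2Ne^{-10^{-5}n_0}+2^{H+1}(m+2)e^{-n_0/32}\nonumber\\
&\qquad\le ne^{2c_0\sqrt n-\sqrt n/(64c_0)}+8ne^{c_0\sqrt n-10^{-5}n/2}
<\frac12 .\label{union}
\end{align}

We may assume that exactly $N$ queries are made. Divide them into consecutive
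stages of $Q$ queries, labelled by the leaves $l=1,3,\dots,2^{H+1}-3$. In the
\emph{auxiliary run}, the queries of stage $l$ are answered with $\Phi^l$.
Suppose that the data are admissible and that every query of this run
satisfies \eqref{blind} for its stage. By Lemma~\ref{trunc} and induction, the
true run then coincides with the auxiliary run. Since $l<2^{H+1}-2$,
Lemma~\ref{far} gives $\|\nabla F\|>1/100$ at all its query points. So it
suffices to secure admissibility and \eqref{blind}.

(i) Choose all data independently, with $v_\nu$ uniform on the sphere and
$\Gamma_l$ as in Lemma~\ref{gauss}. Apply (F2) with $\tau=\sqrt{n_0}/4$ to
$\sqrt{n_0}\,\Gamma_l$ (or its transpose), to its rows and to
$\sqrt{n_0}\,v_l$. This shows that admissibility fails with probability at
most the third term of \eqref{union}.

A query of stage $l$ in the auxiliary run is independent of $v_\nu$ for
$\nu>l$. The inequality $s_\nu>0$ implies $v_\nu^Tx^{(j)}>\|x^{(j)}\|/2$. By
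(F1), the second part of \eqref{blind} fails at some query with probability at
most the first term of \eqref{union}.

Finally, condition on the random choices of the algorithm and on the data at
nodes smaller than $l$. This fixes the earlier stages. By Lemma~\ref{trunc},
each answer in stage $l$ is determined by $(\Gamma_l\pi(x^{(0)}))_i$. So
Lemma~\ref{gauss} applies to each query of that stage, and the first part of
\eqref{blind} fails at some query with probability at most the second term of
\eqref{union}. Averaging over the data proves (i).

(ii) We fix the data from left to right. Suppose that they are fixed at the
nodes smaller than $l$. Answer the queries of stage $l$ with $\Xi_l$. Define
$\Pi_i$ and $\Sigma$ as in the proof of Lemma~\ref{gauss}, from the vectors
$z=\pi(x^{(0)})$ of these queries. Since $\operatorname{tr}\Sigma\le n_0/4$,
the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$ span a space of
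dimension at least $n_0/2$. By (F1) and \eqref{union}, this space contains a
unit vector $v$ with $v^T(I-\Sigma)z\le1/40$ for all $Q$ vectors $z$.

Let the $i$-th row of $\Gamma_l$ be $m^{-1/2}v^T(I-\Pi_i)$. The answers
already given then agree with $\Phi^l$. We have $\|\Gamma_l\|_F\le1$, and
$v_l=(I-\Sigma)v$ has norm in $[1/2,1]$. Also $s_l\le1/40$ throughout the
stage. Next, by (F1) and \eqref{union}, we can choose $v_{l+1}$ so that
$s_{l+1}\le0$ at all queries made so far. At the last leaf take the matrix
$\omega v^T$ with any unit vector $v$. These data are admissible, and every
query satisfies \eqref{blind}.
\end{proof}

We can now determine the complexity of the class $\mathcal P$.

\begin{theorem}\label{opt}
There are absolute constants $c,C>0$ with the following property. Let
$(N,\hat\kappa)$ be one of
\[
\bigl(N_{\rm ran},\ \min\{\kappa,\sqrt{n/m}\,L\}\bigr),\qquad
(N_{\rm det},\ L),\qquad(N_{\rm vec},\ L),
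\]
and put $T=\hat\kappa R\Delta/\epsilon^2$. If
\begin{equation}\label{range}
M^2\ge\hat\kappa R,\qquad\epsilon\le\frac{c\,\hat\kappa^2R^2}{ML},\qquad
T\ge C,\qquad mT\le e^{c\sqrt n},
\end{equation}
then $c\,mnT\le N\le C\,mnT$.
\end{theorem}

\begin{proof}
For $c\le1$, \eqref{range} gives $\epsilon\le M^3/L$ and
$\sqrt{ML\epsilon}\le\hat\kappa R$. The upper bounds therefore follow from
Theorem~\ref{main} with $\delta_0=\bar\delta$.

For the lower bounds on $N_{\rm ran}$ and $N_{\rm det}$, take $(\alpha,\beta)$
from parts (i) and (ii) of Lemma~\ref{hard}, respectively. In both cases
$\alpha\hat\kappa\le4L$ and $\beta\hat\kappa\le4\kappa$. By \eqref{range},
$\epsilon L\le c(\hat\kappa R)^{3/2}$, and hence
\begin{equation}\label{small}
\epsilon\alpha/R\le4c\sqrt{\hat\kappa R}.
\end{equation}
For admissible data define
\[
r(x)=R\omega+a\Phi(x/\varrho),\qquad\text{where}\quad
\frac a\varrho=\frac{400\epsilon}R,\quad
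\frac a{\varrho^2}=\frac{\hat\kappa}{4C_1}.
\]
Thus $a=C_2\epsilon^2/(\hat\kappa R^2)$ with $C_2=4\cdot400^2C_1$. Put
$c_1=\min\{1,(29C_2)^{-1},(800C_1)^{-2}\}$, and let $H$ be the largest integer
with $2^H\le c_1T$. For $C\ge2/c_1$ and $c\le c_0$, Lemma~\ref{hard} applies.

We check that $r\in\mathcal P$. By Lemma~\ref{smooth}, $J$ is $L$-Lipschitz
and each $\nabla r_i$ is $\kappa$-Lipschitz. By the same lemma, \eqref{small}
and $\Delta\le R^2$, for small $c$,
\[
\|J\|\le\frac{400C_1\epsilon}R\,(2^{H/2}+\alpha)
\le400C_1(\sqrt{c_1}+4c)\sqrt{\hat\kappa R}\le M .
\]
Clearly $\|r(0)\|=R$. With $F$ and $\Psi$ evaluated at $x/\varrho$,
\[
f(x)=\tfrac12(R+aF)^2+\tfrac12a^2\|\Psi\|^2,\qquad
aF\ge-29\cdot2^Ha\ge-\Delta/R\ge-R/2 .
\]
Hence $f\ge R^2/2+RaF\ge f(0)-\Delta$.

Next, Lemma~\ref{smooth} and \eqref{small} give
$a\|D\Psi^T\Psi\|\le C_1a\alpha^2\le16C_1C_2c^2R\le R/400$ for small $c$. So
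$\|\nabla F(x/\varrho)\|>1/100$ implies
\[
\|\nabla f(x)\|=\frac a\varrho\bigl\|(R+aF)\nabla F+aD\Psi^T\Psi\bigr\|
>\frac{400\epsilon}R\Bigl(\frac R{200}-\frac R{400}\Bigr)=\epsilon .
\]
A query to $r_i$ is equivalent to a query to $\Phi_i$. Lemma~\ref{hard} now
gives $N>10^{-6}mn2^H\ge\frac12 10^{-6}c_1mnT$.

For $N_{\rm vec}$, apply the randomized lower bound with one residual and
$\kappa=L$. It gives scalar residuals $\rho$ for which of the order of $nT$
values are needed. The map $r=\rho\,\omega$ has the same objective function,
and it lies in $\mathcal P$ because $L/\sqrt m\le\kappa$. Each evaluation of
$r$ costs $m$ and reveals one value of $\rho$.
\end{proof}

\begin{remark}
The bound for $N_{\rm vec}$ is the least squares counterpart of the
exact-value bound in \cite{XY}, and is included for comparison. Some condition
on the dimension is to be expected, since the exponent $2$ can be improved for
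general smooth functions when $n\le5$ \cite{OPW}. We do not claim that the
range \eqref{range} is the widest possible, or that the term
$\epsilon^{-3/2}$ in \eqref{rate} is necessary.
\end{remark}

\begin{remark}
Lemma~\ref{hard}(i) also shows that the bound
$O(n\sqrt m\,\ell\Delta\epsilon^{-2})$ of \cite{SPIDER,Ji} for general finite
sums is optimal, even if every component has an $\ell$-Lipschitz gradient.
Take the components $a\Phi_i(x/\varrho)$ with $a/\varrho=100\sqrt m\,\epsilon$
and $a/\varrho^2=\ell/(2C_1)$. Their mean is $aF(x/\varrho)/\sqrt m$. Its
initial gap is at most $\Delta$ when $2^H$ is a small multiple of
$T=\ell\Delta/(\sqrt m\,\epsilon^2)$. So $\Omega(mnT)$ values are needed
whenever $T\ge C$ and $mT\le e^{c\sqrt n}$, for suitable absolute constants.
\end{remark}

\end{document}
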